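# Cube and Square Laws for the Bayes-Coexistence Gap of Residual Fact Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the split decoder of Saravanan (2026), a one-hidden-layer network stores facts in a $d$-dimensional Gaussian residual block, and $m$ facts cost at most about $me^{-25d/128}$ in excess rule risk. We determine the optimal cost of such a layer up to factors polynomial in $d$. Take $m\le e^{d/6}$ random facts with codes $z_\mu$ and fixed residuals $\delta_\mu$ of largest modulus one. Let the width $W\ge4m$ and the weight budget $B\ge\sqrt d$ be at most exponential in $d$. For ReLU units the gap is $(\sum_\mu|\delta_\mu|e^{-|z_\mu|^2/6})^3/(WB)^2$, provided $WB^2\ge m^2e^{-d/27}$. This proviso is automatic for $m\le e^{d/27}$. For GELU units and $B\ge5d^2$ the gap is $(\sum_\mu|\delta_\mu|e^{-|z_\mu|^2/4})^2/(WB)$. The lower bounds follow from an inequality that controls a sparse exponential sum at many points at once. They allow arbitrary cancellation between units, but keep the attention block fixed. The ReLU construction remains exactly deletable.

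## 1. Introduction

A model that memorizes an exception must deviate from its rule near that exception. The size of the smallest such deviation is the price of storing the fact. To allocate capacity well, one needs to know how this price depends on the facts, the width and the size of the weights.

Farné et al. (2026) introduced a solvable model of rules and facts. Saravanan (2026) defined the price as the *Bayes-coexistence gap* and built a decoder in which it is exponentially small. Attention exposes a Gaussian block that is independent of the rule, and three ReLU units per fact write a tent function into that block. The converse in that paper applies only to lazy models. It leaves open how much better a fully trainable layer on the same block can do, for example by using many units per fact or by letting units cancel.

We answer this question for random facts, in the parameter ranges of Section 2. The gap follows a cube law for ReLU and a square law for GELU, under the width and budget conditions of Theorems 3.1 and 3.2. When the number of facts, the width and the budget are subexponential and the residuals are $\pm1$, the exponent $25/128$ improves to exactly $1/2$. With exponentially many facts there is a transition. Below it the hardest single fact determines the gap, and above it exponentially many facts compete for units. Our main tool is a many-point inequality that captures this competition.

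## 2. Setup and Objectives

We use two results of Saravanan (2026).

1. Under the Gaussian teacher assumptions there, a decoder with at least $r+d_\perp$ heads has an attention representation $(S^\star(X),Z^\perp(X),0)$. A linear readout of $S^\star$ gives the Bayes rule $f^\star$, and $Z^\perp(X)\sim\mathcal N(0,\gamma_\psi^2I_{d_\perp})$ (Theorem D.9 there).
2. The excess rule risk of $f$ equals $\|f-f^\star\|_{L^2(P_X)}^2$ (Proposition C.2 there).

Write $d$ for $d_\perp$. We normalize $|\gamma_\psi|=1$, since another fixed value only changes the budget by a constant factor. The facts $(X^\mu,\xi^\mu)$ have i.i.d. locations, so their codes $z_\mu=Z^\perp(X^\mu)$ are i.i.d. $\mathcal N(0,I_d)$. Their residuals are $\delta_\mu=\xi^\mu-f^\star(X^\mu)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mathcal N(0,I_d))$ norm.

**Definition 2.1 (Residual fact layer).** A layer of width $W$, budget $B$ and activation $\varrho$ is a function
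$$g(x)=a_0+\langle v_0,x\rangle+\sum_{j=1}^Wa_j\,\varrho(\langle v_j,x\rangle-t_j),\qquad |a_j|,|v_j|,|t_j|\le B,$$
where the bounds also apply to $a_0$ and $v_0$. The Bayes-coexistence gap of the predictors $f^\star+g\circ Z^\perp$ is
$$\Delta_\varrho(W,B)=\inf\{\|g\|^2:\ g(z_\mu)=\delta_\mu\text{ for all }\mu\},$$
with $\inf\varnothing=+\infty$.

The ReLU is $\sigma(t)=t_+$, and $\mathrm{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

**Definition 2.2 (Fact load).** For $p\in\{2,3\}$, let
$$q_\mu=e^{-|z_\mu|^2/2},\qquad S_p=\sum_{\mu=1}^m|\delta_\mu|\,q_\mu^{1/p}.$$

**Assumption 2.3 (Standing regime).** A constant $\kappa\ge1$ is fixed, $d\ge d_0(\kappa)$, and
$$m\le e^{d/6},\qquad 1\le W\le e^{\kappa d},\qquad \sqrt d\le B\le e^{\kappa d}.$$
The magnitudes $|\delta_\mu|$ are fixed before the locations are drawn, and the largest equals $1$.

The letters $c,C$ denote positive absolute constants. We write $A\preceq A'$ if $A\le d^CA'$.

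## 3. Main Results

The bounds on the gap hold on one event of probability at least $1-C/d$. They hold simultaneously for all admissible $W$ and $B$ and all signs of the residuals.

**Theorem 3.1 (Cube law for ReLU).** *Under Assumption 2.3:*

*(a) If $W\ge4m$, then*
$$\Delta_{\rm ReLU}(W,B)\preceq\frac{S_3^3}{(WB)^2}.$$

*(b) If $WB^2\ge m^2e^{-d/27}$, then*
$$\Delta_{\rm ReLU}(W,B)\succeq\frac{S_3^3}{(WB)^2}.$$

*In particular, both bounds hold whenever $m\le e^{d/27}$ and $W\ge4m$.*

The construction in (a) has no affine part. It therefore belongs to the decoder class of Saravanan (2026) with the same number of heads and the same budget as in Theorem 3.2 there, at width $4m$ instead of $3m$. See Appendices D and F.

**Theorem 3.2 (Square law for GELU).** *Under Assumption 2.3,*
$$\Delta_{\rm GELU}(W,B)\succeq\frac{S_2^2}{WB}.$$
*If also $W\ge4m$ and $B\ge5d^2$, then $\Delta_{\rm GELU}(W,B)\preceq S_2^2/(WB)$.*

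To evaluate the loads, put
$$I(P)=\tfrac12(P-1-\log P),\qquad\alpha_p=I\Big(\frac p{p+1}\Big).$$
Thus $\alpha_3=0.01884\ldots>1/54$ and $\alpha_2=0.03606\ldots$. Let $P_\alpha\in(0,1]$ solve $I(P_\alpha)=\alpha$.

**Corollary 3.3 (Exponents).** *Under Assumption 2.3, let all $|\delta_\mu|=1$ and let $d^{-1}\log m\to\alpha$. Then, in probability,*
$$\frac1d\log S_p^p\longrightarrow\begin{cases}-P_\alpha/2,&\alpha\le\alpha_p,\\ p\alpha-\frac p2\log(1+1/p),&\alpha\ge\alpha_p.\end{cases}$$
*In particular, if $m=e^{o(d)}$ and $W\ge4m$, then $\Delta_{\rm ReLU}(W,B)=e^{-d/2+o(d)}/(WB)^2$.*

For $\alpha>\alpha_p$, the load is exponentially larger than its largest term. A lower bound obtained from a single fact is then exponentially far from the truth. The next inequality handles the facts together.

**Theorem 3.4 (Many-point inequality).** *Let $Q(x)=\sum_{k=1}^Mc_ke^{i\langle\xi_k,x\rangle}$ on $\mathbb R^d$, with arbitrary $c_k\in\mathbb C$ and $\xi_k\in\mathbb R^d$. Let $z_1,\dots,z_n$ be any points, and let $D_1,\dots,D_n$ be disjoint measurable sets with $D_\mu=2z_\mu-D_\mu$. Put $\pi_\mu=\mathbb P(z_\mu+\sqrt2\,G\in D_\mu)$, where $G\sim\mathcal N(0,I_d)$. Then*
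$$\sum_{\mu=1}^n\pi_\mu\,|Q(z_\mu)|\,e^{-|z_\mu|^2/4}\le\sqrt M\,\|Q\|.$$

The sets $D_\mu$ are decoding regions for the points $z_\mu$ sent through a Gaussian channel of noise variance $2$. Points that can be decoded share the single allowance $\sqrt M\|Q\|$. See Appendix E.

**Proposition 3.5 (Other activations).** *Under Assumption 2.3, let $m\le e^{d/54}$. Then the gap is $\succeq S_3^3/(WB)^2$ even if each unit may choose its own $2$-Lipschitz activation after seeing the facts.*

**Corollary 3.6 (Deletability).** *In the construction for Theorem 3.1(a), the facts own disjoint sets of units. Zeroing the output weights owned by any set of facts restores $f^\star$ at those locations. It preserves all other facts and the risk bound.*

## 4. Proof Roadmap and Implications

For the upper bounds, we spread fact $\mu$ over $N_\mu$ oscillating bumps of height $|\delta_\mu|/N_\mu$ and width $h_\mu$. Their directions are almost parallel to $z_\mu$, but vanishing moments make the bumps almost orthogonal. The cost is about $\delta_\mu^2q_\mu h_\mu/N_\mu$. Up to powers of $d$, ReLU allows $h_\mu=|\delta_\mu|/(N_\mu B^2)$, while GELU allows $h_\mu=1/B$. Optimizing the $N_\mu$ gives the two laws.

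For the lower bounds, smoothing a layer at scale $\varepsilon$ turns it into a sum of about $W/\varepsilon$ exponentials. We find a spherical shell of facts that carries the load and is mostly decodable, and we apply Theorem 3.4. A GELU layer is already smooth at scale $1/B$. For ReLU, smoothing only affects facts near a kink, and few random facts lie near any one hyperplane.

Within the stated ranges, changing the weights of the residual layer cannot improve these constructions by more than a power of $d$. Requiring exact deletability of a ReLU layer costs at most such a power as well.

## References

Candès, E. J. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis* 6, 1999.

Cottier, F. and Chabaud, U. Lower bounds on coherent state rank. arXiv:2604.00766, 2026.

Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 1981.

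Erdélyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.

Farné, G., Boncoraglio, F., and Zdeborová, L. The rules-and-facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579, 2026.

Guo, A. and Li, J. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

Panter, P. F. and Dite, W. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE* 39, 1951.

Saravanan, M. Bayes-optimal coexistence via fact localizability in trainable-feature decoder-only transformers. *ICML Workshop on the Impact of Memorization on Trustworthy Foundation Models*, 2026.

Shannon, C. E. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal* 38, 1959.

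[SSE] The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

Wojtowytsch, S. Optimal bump functions for shallow ReLU networks: weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173, 2022.

Yang, X. and Yang, Y. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

Zhu, Z. and Ren, J. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. What Is New

The contributions are the matching bounds in Theorems 3.1 and 3.2 and the many-point inequality behind them. The model, the split representation, the tent function and deletion by zeroing output weights are due to Saravanan (2026).

### A.2. Relation to Memorization Theory

Farné et al. (2026) analyze linear, random-feature and kernel learners. Yang and Yang (2026) characterize the size of ReLU networks needed for interpolation, with no constraint on population risk. Guo and Li (2026) relate false positives to stored bits, independently of the architecture. Wojtowytsch (2022) studies the weight norm that a shallow network needs to form one compactly supported bump. We study the Gaussian mass of a finite layer that interpolates many points.

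### A.3. Relation to Rank Methods

Erdélyi et al. (2020) bound sparse Fourier sums at one point under the one-dimensional Gaussian. The closest precedent for Theorem 3.4 is Section 3.2 of [SSE]. It evaluates an exponential sum at a difference of independent Gaussians, and compares the trace and Hilbert–Schmidt norm of the resulting finite-rank kernel. That argument essentially gives the one-point case, which we do not claim. Related rank arguments appear in Zhu and Ren (2026) for ridge sums and in Cottier and Chabaud (2026) for coherent states. Our addition is to replace the trace by a piecewise reflection, so that one rank bound is shared among exponentially many points.

### A.4. Other Borrowed Ideas

Ridge profiles with vanishing moments are those of ridgelet analysis (Candès, 1999). Decoding a random spherical code by angles goes back to Shannon (1959). The cube-root allocation has the same form as in quantization theory (Panter and Dite, 1951). The transition in Corollary 3.3 is a freezing transition of random-energy type (Derrida, 1981).

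### A.5. Summary Table

The table gives the exponent $-d^{-1}\log\Delta_{\rm ReLU}$ for residuals $\pm1$, $m=e^{\alpha d+o(d)}$, $W=4m$ and polynomial $B$.

| $\alpha$ | Saravanan (2026) | This paper |
|---|---|---|
| $0$ | at least $0.195$ | exactly $1/2$ |
| $1/256$ | at least $0.191$ (edge of its range) | exactly $P_\alpha/2+2\alpha=0.447\ldots$ |
| $1/27$ | not covered | exactly $\frac32\log\frac43-\alpha=0.394\ldots$ |
| $1/6$ | not covered | at least $0.264$ |

### A.6. Claims Not Made

The lower bounds do not cover decoders that change the attention heads or let the hidden units read the rule block. We do not know whether the cube law is tight when $WB^2<m^2e^{-d/27}$. The powers of $d$ and the threshold $d_0(\kappa)$ are not optimized. We make no claim about training.

## B. Geometry of Random Fact Codes

### B.1. Conventions

Assumption 2.3 is in force from now on. Let $G,G'$ be independent standard Gaussian vectors, and let $G_1$ be a standard normal variable. Write
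$$\rho_\mu=|z_\mu|,\qquad e_\mu=z_\mu/\rho_\mu,\qquad r_{\mu\nu}=|\langle e_\mu,e_\nu\rangle|.$$

We use the following standard facts. The lower and upper tails of $\chi^2_d$ at $Pd$ are at most $e^{-dI(P)}$, for $P\le1$ and $P\ge1$ respectively. A coordinate $Y$ of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt d$, and
$$\mathbb Ee^{sY}\le e^{s^2/(2d)},\qquad\mathbb P(Y\ge t)\le(1-t^2)^{(d-1)/2}\quad(0\le t\le1).\tag{1}$$

A quantity is *negligible* if it is at most $e^{-cd^2}$. It stays negligible after multiplication by $e^{C\kappa d}$.

If $\varepsilon\le1/d$ and $|g(x)|\le e^{C\kappa d}(1+|x|)$, then
$$\mathbb E\,g(G+\varepsilon G')^2\le2\|g\|^2+e^{-cd^2}.\tag{2}$$
Indeed, on $\{|x|\le d\}$ the density ratio of $G+\varepsilon G'$ to $G$ is at most $e^{\varepsilon^2|x|^2/2}\le2$. The rest of space contributes a negligible amount.

### B.2. Separation

**Lemma B.1 (Separation event).** *With probability $1-e^{-cd}$, the following hold for all $\mu\ne\nu$:*

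1. $d/3\le\rho_\mu^2\le3d$;
2. $r_{\mu\nu}\le0.9$;
3. $\langle e_\mu,z_\nu\rangle\le\rho_\mu-4$;
4. $\sum_{\nu\ne\mu}k_{\mu\nu}\le d$, *where* $k_{\mu\nu}=\exp\big(-\frac{\rho_\mu^2+\rho_\nu^2}4\cdot\frac{1-r_{\mu\nu}}{1+r_{\mu\nu}}\big)$.

*Proof.* Item 1 holds because $I(1/3)>0.21$ and $I(3)>0.45$. Item 2 follows from (1) and $m^2\le e^{d/3}$.

Given $z_\mu$ satisfying item 1, item 3 fails for a fixed $\nu$ with probability at most $e^{-(\rho_\mu-4)^2/2}\le e^{4\sqrt{3d}}q_\mu$. We have $\mathbb Eq_\mu=2^{-d/2}$ and $\frac12\log2>\frac13$, so a union bound applies.

For item 4, fix $z_\mu$ with $\rho_\mu^2\ge d/3$. The variables $r=r_{\mu\nu}$ and $\rho_\nu$ are independent. Put $\lambda=(1-r)/(1+r)$. Since $\log(1+\lambda/2)\ge\lambda\log\frac32$,
$$\mathbb E[k_{\mu\nu}\mid r]\le e^{-\lambda d/12}(1+\lambda/2)^{-d/2}\le e^{-0.28\lambda d}.$$
Also $\lambda\ge(7-9r)/8$, which is equivalent to $(1-3r)^2\ge0$. By (1),
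$$\mathbb Ek_{\mu\nu}\le2\exp\big(-0.245d+0.315^2d/2\big)\le1/m.$$
The row sum is therefore a sum of independent $[0,1]$-valued variables with total mean at most $1$. Its exponential moment is at most $e^{e-1}$, so it exceeds $d$ with probability at most $e^{2-d}$. Take a union bound over $\mu$. □

### B.3. A Shell That Carries the Load

**Lemma B.2 (Dominant shell).** *Fix $p\in\{2,3\}$. With probability $1-C/d$, the norms $\rho_\mu$ determine a set $J\subseteq[m]$ of size $n\ge1$, a number $\tau\in[4^{-d},1]$ and an integer $R\in[d/3-1,3d]$ such that*
$$\tau\le|\delta_\mu|<2\tau,\qquad R\le\rho_\mu^2<R+1\qquad(\mu\in J),$$
*and*
$$S_p\preceq n\tau e^{-R/(2p)},\qquad n\preceq me^{-dI(R/d)},\qquad n\preceq\max\{1,me^{-\alpha_pd}\}.\tag{3}$$

*Proof.* Work on item 1 of Lemma B.1. The fact with $|\delta_\mu|=1$ gives $S_p\ge e^{-3d/4}$. Facts with $|\delta_\mu|<4^{-d}$ contribute at most $m4^{-d}\le S_p/2$, and we discard them.

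Split the rest into at most $2d+1$ deterministic dyadic groups by magnitude. Split each group into cells according to $R=\lfloor\rho_\mu^2\rfloor$. There are $O(d^2)$ cells in the stated range of $R$. In a group of size $m'$, Stirling's formula shows that the cell count $n_R$ has mean
$$\bar n_R=\Theta\big(m'd^{-1/2}e^{-dI(R/d)}\big).$$
Neighboring means are within a constant factor of each other. By the Markov and Chernoff bounds, with probability $1-C/d$ every cell satisfies
$$n_R\le d^3\bar n_R,\qquad\text{and}\qquad n_R\ge\bar n_R/2\ \text{ whenever }\bar n_R\ge d.\tag{4}$$
Every cell then satisfies the second bound in (3).

Choose a cell that maximizes $n_R\tau e^{-R/(2p)}$. It satisfies the first bound. Put $R_p=\lceil pd/(p+1)\rceil$. If $R\le R_p$ or $\bar n_R<d$, it satisfies the third bound too.

Otherwise, stay in the same group and decrease $R$ by one as long as $R>R_p$ and $\bar n_{R-1}\ge d$. The final value $R'$ has $\bar n_{R'}\ge d$, and either $R'=R_p$ or $\bar n_{R'}\le Cd$. So it satisfies the third bound. The function $I(P)+P/(2p)$ increases for $P\ge p/(p+1)$. With (4), this gives
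$$n_{R'}e^{-R'/(2p)}\ge cd^{-3}n_Re^{-R/(2p)}.$$
Hence the first bound survives. □

**Lemma B.3 (Decoding regions and slabs).** *Condition on norms satisfying item 1 of Lemma B.1 and the conclusion of Lemma B.2. With probability $1-e^{-cd}$:*

1. *There are $J'\subseteq J$ with $|J'|\ge n/2$ and sets $(D_\mu)_{\mu\in J'}$ as in Theorem 3.4 with all $\pi_\mu\ge1/2$.*
2. *Every slab $\{x:|\langle w,x\rangle-t|\le1/n\}$ with $|w|=1$ contains at most $d^3$ of the points $z_\mu$, $\mu\in J$.*

*Proof.* The directions $e_\mu$ are still independent and uniform.

*Item 1.* Put $P=R/d$, and define $t>0$ by $1-t^2=2e^{0.01}/(P+2)$. Set
$$C_\mu=\{u:\langle u,e_\mu\rangle>t|u|\},\qquad A_\mu=C_\mu\setminus\bigcup_{\nu\in J\setminus\{\mu\}}C_\nu,\qquad D_\mu=A_\mu\cap(2z_\mu-A_\mu).$$
The $D_\mu$ are disjoint and have the required symmetry.

Let $U=z_\mu+\sqrt2G$. The cosine of the angle between $U$ and $e_\mu$ concentrates at $\sqrt{P/(P+2)}$, which exceeds $t$ by an absolute constant. Hence $\mathbb P(U\notin C_\mu)\le e^{-cd}$. Averaging over the other directions, (1) and (3) bound the probability that $U$ lies in another cone by
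$$n(1-t^2)^{(d-1)/2}\preceq\exp\big(d[\tfrac16+0.005-F(P)]\big),\qquad F(P)=I(P)+\tfrac12\log(1+P/2).$$
The derivative $F'(P)$ has the sign of $P^2+2P-2$. Therefore
$$F(P)\ge F(\sqrt3-1)=\tfrac{\sqrt3}2-1-\log(\sqrt3-1)>0.177.$$
Since $U$ is symmetric about $z_\mu$, it follows that $\mathbb E(1-\pi_\mu)\le e^{-cd}$. Markov's inequality for $\sum_{\mu\in J}(1-\pi_\mu)$ proves item 1.

*Item 2.* For a fixed unit vector $w$, the variable $\langle w,z_\mu\rangle$ has density at most $\sqrt3$. A fixed slab of half-width $3/n$ thus contains a sum of independent indicators with mean at most $11$. This count exceeds $d^3$ with probability at most $e^{C-d^3}$.

Take a $1/(2n\sqrt d)$-net of directions and a $1/n$-net of offsets in $[-2\sqrt d,2\sqrt d]$. There are at most $(Cn\sqrt d)^{d+1}\le e^{d^2}$ pairs. The codes in any slab of half-width $1/n$ lie in a net slab of half-width $3/n$. A union bound finishes the proof. □

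We henceforth work on the events of Lemmas B.1–B.3 for both values of $p$.

*Proof of Corollary 3.3.* There is only one magnitude group. By (4), cells with $\bar n_R<d^{-3}$ are empty. If $\alpha=0$, this forces $\rho_\mu^2=d+o(d)$ for all $\mu$, which gives the claim. If $\alpha>0$, then (4) gives
$$\frac1d\log S_p\to\max\Big\{\alpha-I(P)-\frac P{2p}:\ I(P)\le\alpha\Big\}.$$
The objective is strictly concave. Its unconstrained maximum is $\alpha-\frac12\log(1+1/p)$, attained at $P=p/(p+1)$. When that point is infeasible, the maximum is at $P_\alpha$. The last statement follows from Theorem 3.1. □

## C. Almost Orthogonal Fact Localizers

For an integer $k\ge0$, define
$$\omega_k(t)=\binom{2k}k^{-1}\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}(1-|t-l|)_+.$$
This function is supported on $[-k-1,k+1]$ and is $2$-Lipschitz, with $\omega_k(0)=1$ and $|\omega_k|\le1$. It is a combination of the $2k+3$ functions $\sigma(t-l)$, $|l|\le k+1$, with coefficients of modulus at most $4$. Moving the finite difference onto a smooth test function $F$ gives
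$$\Big|\int\omega_k(t/h)F(t)\,dt\Big|\le h^{2k+1}\sup|F^{(2k)}|.\tag{5}$$

**Definition C.1 (Tents and bundles).** Each fact receives one of two localizers.

A *tent* has $N_\mu=1$, a width $0<h_\mu\le8d^{-1/2}$, and
$$b_\mu(x)=\omega_0\big(\langle e_\mu,x-z_\mu\rangle/h_\mu\big).$$

A *bundle* has $d\le N_\mu\le W$, a width $0<h_\mu\le8d^{-3/2}$, and
$$b_\mu(x)=\frac1{N_\mu}\sum_{i=1}^{N_\mu}\omega_d\big(\langle w_{\mu i},x-z_\mu\rangle/h_\mu\big),\qquad w_{\mu i}=\sqrt{1-1/d}\;e_\mu+d^{-1/2}u_{\mu i}.$$
Here the $u_{\mu i}$ are unit vectors orthogonal to $e_\mu$, at mutual distance at least $d^{-1/4}$.

Such vectors exist: by the cap bound in (1), a maximal separated set has at least $d^{(d-2)/4}\ge W$ elements. We call each function $\omega_k(\langle w,x-z_\mu\rangle/h_\mu)$ above an *atom*.

**Lemma C.2 (Interpolation and mass).** *Suppose that the bundles have at most $W$ atoms in total. Then $b_\mu(z_\mu)=1$, and every other code is at distance at least $1$ from the support of each atom of $b_\mu$. Moreover, for all real $c_\mu$,*
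$$\Big\|\sum_\mu c_\mu b_\mu\Big\|^2\le Cd\sum_\mu\frac{c_\mu^2h_\mu q_\mu}{N_\mu}.\tag{6}$$

*Proof.* **Step 1: Interpolation.** Each atom equals $1$ at $z_\mu$. It is supported where $|\langle w,x-z_\mu\rangle|\le9d^{-1/2}\le1$. By Lemma B.1, for $\nu\ne\mu$,
$$\langle w,z_\nu-z_\mu\rangle\le-4\sqrt{1-1/d}+\sqrt3\le-2.$$
This proves the first two claims. For (6), it suffices to treat tents and bundles separately.

**Step 2: Tents.** On the support of a tent, the density of $\langle e_\mu,G\rangle$ is at most $Cq_\mu$. Hence $\|b_\mu\|^2\le Ch_\mu q_\mu$. Since $r_{\mu\nu}\le0.9$, the joint density of $\langle e_\mu,G\rangle$ and $\langle e_\nu,G\rangle$ on the two supports is at most
$$C\exp\Big(-\frac{\rho_\mu^2+\rho_\nu^2}{2(1+r_{\mu\nu})}\Big)=C\sqrt{q_\mu q_\nu}\,k_{\mu\nu}.$$
Thus $\mathbb E[b_\mu b_\nu]\le Ch_\mu h_\nu\sqrt{q_\mu q_\nu}\,k_{\mu\nu}$. By item 4 of Lemma B.1, the cross terms total at most $Cd\sum c_\mu^2h_\mu^2q_\mu$.

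**Step 3: Bundles.** An atom $A$ of $b_\mu$ is centered on a hyperplane at squared distance $\rho_\mu^2(1-1/d)\ge\rho_\mu^2-3$ from the origin. Hence
$$\mathbb EA^2\le\mathbb E|A|\le Cdh_\mu q_\mu.$$

Let $A,A'$ be distinct bundle atoms with directions $w,w'$. Given $\langle w,G\rangle$, the variable $\langle w',G\rangle$ is normal with standard deviation $s\ge\frac12d^{-3/4}$. Within a bundle this follows from the separation of the $u_{\mu i}$. Across bundles it follows from $r_{\mu\nu}\le0.9$.

By Fourier inversion, the derivative of order $2d$ of this conditional density is at most $s^{-2d-1}(2d)^d$ in modulus. So (5) gives
$$\big|\mathbb E[A'\mid\langle w,G\rangle]\big|\le(16d^{-3/4})^{2d+1}(2d)^d\le(512d^{-1/2})^d\le1/W.$$
By symmetry, $|\mathbb E[AA']|\le W^{-1}\sqrt{\mathbb E|A|\,\mathbb E|A'|}$. Cauchy–Schwarz now yields
$$\Big\|\sum_Ac_AA\Big\|^2\le2\sum_Ac_A^2\,\mathbb E|A|.$$
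Take $c_A=c_\mu/N_\mu$. □

## D. Proofs of the Upper Bounds

### D.1. Allocation of Units

Let $W\ge4m$ and put $x_\mu=|\delta_\mu|q_\mu^{1/p}/S_p$, so that $\sum x_\mu=1$. If $\lfloor Wx_\mu/(12d)\rfloor\ge d$, give fact $\mu$ a bundle of that size. Otherwise give it a tent. The number of ReLUs is at most
$$3m+(2d+3)\frac W{12d}\le W.$$
In both cases,
$$N_\mu\ge\frac{Wx_\mu}{12d^2}.\tag{7}$$

### D.2. ReLU Layers and Deletability

*Proof of Theorem 3.1(a).* Take $p=3$ and $\beta=B/(2\sqrt d)$. Omit the localizers with $\delta_\mu=0$, and set
$$h_\mu=\frac{4|\delta_\mu|}{N_\mu\beta B},\qquad g=\sum_\mu\delta_\mu b_\mu.$$
Since $B^2\ge d$, we have $h_\mu\le8/(N_\mu\sqrt d)$, as Definition C.1 requires. By Lemma C.2, $g$ interpolates.

Each ReLU term of $g$ has the form $a\sigma(\langle w,x\rangle-t)$ with $|w|=1$, $|a|\le\beta B$ and $|t|\le2\sqrt d$. It equals $(a/\beta)\sigma(\langle\beta w,x\rangle-\beta t)$, which respects the budget. By (6) and (7),
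$$\|g\|^2\preceq\frac1{B^2}\sum_\mu\frac{|\delta_\mu|^3q_\mu}{N_\mu^2}=\frac{S_3^3}{B^2}\sum_\mu\frac{x_\mu^3}{N_\mu^2}\preceq\frac{S_3^3}{(WB)^2}.\qquad\square$$

*Proof of Corollary 3.6.* Deleting a set $U$ leaves $\sum_{\mu\notin U}\delta_\mu b_\mu$. Lemma C.2 gives $b_\mu(z_\nu)=\mathbf 1_{\{\mu=\nu\}}$, and the right side of (6) can only decrease. □

### D.3. GELU Layers

*Proof of the upper bound in Theorem 3.2.* Take $p=2$, $\beta=B/(2\sqrt d)$, $\varepsilon=1/\beta$ and all $h_\mu=20\varepsilon$. The condition $B\ge5d^2$ gives $h_\mu\le8d^{-3/2}$.

**Step 1: Converting the units.** Define
$$\mathcal Kf(x)=\mathbb E\big[(1+d-|G'|^2)f(x+\varepsilon G')\big].$$
On a ridge function with unit direction, $\mathcal K$ replaces the profile $\phi(t)$ by $\mathbb E[(2-G_1^2)\phi(t+\varepsilon G_1)]$. For $\phi=\sigma$, Gaussian integration by parts shows that this equals $t\Phi(t/\varepsilon)=\beta^{-1}\mathrm{GELU}(\beta t)$. Thus $\mathcal K$ turns each ReLU into one GELU.

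**Step 2: Exact interpolation.** The profiles $\omega_k$ are $2$-Lipschitz, $\mathbb E(2-G_1^2)=1$ and $\mathbb E(2-G_1^2)^2=3$. Hence
$$|\mathcal Kb_\mu(z_\mu)-1|\le2\sqrt3\,\varepsilon/h_\mu<1/4.$$
For $\nu\ne\mu$, Lemma C.2 gives
$$|\mathcal Kb_\mu(z_\nu)|\le\mathbb E\big[|2-G_1^2|\,\mathbf 1_{\{|G_1|\ge\beta\}}\big],$$
which is negligible. The system $\sum_\mu c_\mu\mathcal Kb_\mu(z_\nu)=\delta_\nu$ is therefore diagonally dominant. Its solution satisfies $|c_\mu|\le2$ and $|c_\mu|\le2|\delta_\mu|+e^{-cd^2}$.

Put $f=\sum c_\mu b_\mu$ and $g=\mathcal Kf$. The output weights of $g$ are at most $8/(h_\mu\beta)<1$ in modulus. The input weights have norm $\beta$, and the thresholds have modulus at most $B$.

**Step 3: Mass.** We have $\mathbb E(1+d-|G'|^2)^2=1+2d$. By Cauchy–Schwarz, (2), (6) and (7),
$$\|g\|^2\preceq\|f\|^2+e^{-cd^2}\preceq\frac{S_2^2}B\sum_\mu\frac{x_\mu^2}{N_\mu}+e^{-cd^2}\preceq\frac{S_2^2}{WB}.\qquad\square$$

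## E. The Many-Point Inequality

### E.1. Exponential Sums

*Proof of Theorem 3.4.* On $\mathbb R^d\times\mathbb R^d$ with Lebesgue measure, consider the kernel
$$\Gamma(u,v)=(4\pi)^{-d/2}e^{-(|u|^2+|v|^2)/8}\,Q\Big(\frac{u+v}2\Big).$$
If $U,V$ are independent $\mathcal N(0,2I_d)$ vectors, then $(U+V)/2$ is standard Gaussian. Hence $\iint|\Gamma|^2=\|Q\|^2$.

Each exponential contributes a function of $u$ times a function of $v$. A singular value decomposition within the finite-dimensional spans of these functions gives the pointwise identity
$$\Gamma(u,v)=\sum_{k\le M}s_kf_k(u)g_k(v),\qquad\sum_ks_k^2=\|Q\|^2,$$
where $s_k\ge0$ and the $f_k,g_k$ have unit norm in $L^2(\mathbb R^d)$.

On $D=\bigcup_\mu D_\mu$, define $\iota(u)=2z_\mu-u$ for $u\in D_\mu$. By disjointness and symmetry, $\iota$ is a measure-preserving bijection of $D$. Cauchy–Schwarz gives
$$\int_D|\Gamma(u,\iota(u))|\,du\le\sum_ks_k\le\sqrt M\,\|Q\|.$$
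On the other hand,
$$\Gamma(z_\mu+y,z_\mu-y)=Q(z_\mu)e^{-|z_\mu|^2/4}\cdot(4\pi)^{-d/2}e^{-|y|^2/4}.$$
The last factor is the density of $\sqrt2G$. So the integral over $D_\mu$ equals $\pi_\mu|Q(z_\mu)|e^{-|z_\mu|^2/4}$. □

### E.2. Smoothed Ridge Sums

Call $g=\sum_{j=0}^W\phi_j(\langle w_j,\cdot\rangle)$ a *ridge sum* if all $|w_j|=1$ and $\sum_j\mathrm{Lip}(\phi_j)\le3WB^2$. Every layer with $2$-Lipschitz activations is a ridge sum. Write $g_\varepsilon(x)=\mathbb Eg(x+\varepsilon G')$, and use the same notation for profiles.

**Lemma E.1 (Few exponentials suffice).** *Let $g$ be a ridge sum and let $0<\varepsilon\le1$. There is a sum $Q$ of at most $CWd^2/\varepsilon$ exponentials such that $\|g_\varepsilon-Q\|$ and $\sup_{|x|\le d/2}|g_\varepsilon(x)-Q(x)|$ are negligible.*

*Proof.* Consider one profile $\phi$ with Lipschitz constant $L$. Constants are exponentials, so we may assume $\phi(0)=0$. Extend $\phi|_{[-d,d]}$ by reflection to a $4d$-periodic, $L$-Lipschitz function $\tilde\phi$. Then
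$$|\phi(t)-\tilde\phi(t)|\le2L|t|\,\mathbf 1_{\{|t|>d\}}.$$
After smoothing, the difference is at most $Le^{-cd^2}$, both on $[-d/2,d/2]$ and in Gaussian $L^2$.

The Fourier frequencies of $\tilde\phi$ are $\xi_l=\pi l/(2d)$. By Parseval for $\tilde\phi'$ and Cauchy–Schwarz, the nonconstant coefficients have absolute sum at most $CLd$. Smoothing multiplies the $l$th coefficient by $e^{-\varepsilon^2\xi_l^2/2}$. Dropping all $|\xi_l|>d/\varepsilon$ leaves at most $Cd^2/\varepsilon$ terms, with uniform error at most $CLde^{-d^2/2}$. Sum over the profiles. □

**Proposition E.2 (Cost of a shell).** *Let $n,\tau,R,J'$ be as in Lemmas B.2 and B.3. Let $g$ be a ridge sum, and let $e^{-10\kappa d}\le\varepsilon\le1$. If $\sum_{\mu\in J'}|g_\varepsilon(z_\mu)|\ge n\tau/4$, then*
$$\|g_\varepsilon\|^2\ge\frac{c\,\varepsilon\,n^2\tau^2e^{-R/2}}{Wd^2}.\tag{8}$$

*Proof.* Take $Q$ from Lemma E.1. Then $\sum_{J'}|Q(z_\mu)|\ge n\tau/8$, and Theorem 3.4 gives
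$$\tfrac1{16}n\tau e^{-(R+1)/4}\le\sqrt{CWd^2/\varepsilon}\;\|Q\|.$$
In particular $\|Q\|\ge e^{-C\kappa d}$. Since $\|g_\varepsilon-Q\|$ is negligible, $\|g_\varepsilon\|\ge\|Q\|/2$. □

## F. Proofs of the Converses

Throughout, $g$ is any interpolating layer. Thus $\sum_{J'}|g(z_\mu)|\ge n\tau/2$. Also $|g(x)|\le1+3WB^2|x-z_1|$. So for $\varepsilon\le1/d$, Jensen's inequality and (2) give
$$\|g_\varepsilon\|^2\le2\|g\|^2+e^{-cd^2}.\tag{9}$$

### F.1. ReLU Layers

*Proof of Theorem 3.1(b).* Take the shell for $p=3$, and put
$$\varepsilon=\frac1{8d^3}\min\Big\{\frac{n\tau}{WB^2},\frac1n\Big\}.$$
The smoothing error of a ReLU satisfies
$$|\sigma_\varepsilon(t)-\sigma(t)|=\mathbb E(\varepsilon G_1-|t|)_+\le\varepsilon e^{-t^2/(2\varepsilon^2)}.$$
Each unit has slope at most $B^2$, and smoothing leaves the affine part unchanged.

Since $\varepsilon\sqrt d\le1/n$, Lemma B.3 shows that at most $d^3$ codes of $J$ lie within $\varepsilon\sqrt d$ of the kink of any one unit. Each other code has error at most $B^2\varepsilon e^{-d/2}$ from that unit. Therefore
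$$\sum_{\mu\in J}|g(z_\mu)-g_\varepsilon(z_\mu)|\le WB^2\varepsilon\,(d^3+ne^{-d/2})\le n\tau/4,$$
and Proposition E.2 applies.

Because $2\alpha_3>1/27$, the third bound in (3) and the hypothesis give
$$n^2\preceq\max\{1,m^2e^{-d/27}\}\le WB^2.$$
Hence $\varepsilon\succeq n\tau/(WB^2)$. Combining (8), (9) and the first bound in (3),
$$\|g\|^2\succeq\frac{(n\tau e^{-R/6})^3}{(WB)^2}\succeq\frac{S_3^3}{(WB)^2}.\qquad\square$$

### F.2. GELU Layers

*Proof of the lower bound in Theorem 3.2.* The function
$$\chi(t)=\sigma_{1/\sqrt2}(t)-\pi^{-1/2}e^{-t^2}$$
is $2$-Lipschitz. We have $\sigma_1(t)=t\Phi(t)+\Phi'(t)$, and $\pi^{-1/2}e^{-t^2}$ is the density of $\mathcal N(0,1/2)$. It follows that $\mathrm{GELU}=\chi_{1/\sqrt2}$.

Put $\varepsilon=1/(2B)$. For $|v|\le B$, the unit $\mathrm{GELU}(\langle v,x\rangle-t)$ is the $\varepsilon$-smoothing of $\chi_s(\langle v,x\rangle-t)$, where $s^2=\frac12-\varepsilon^2|v|^2>0$. Hence $g=\tilde g_\varepsilon$ for a ridge sum $\tilde g$.

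Apply Proposition E.2 to $\tilde g$ with the shell for $p=2$. By (3),
$$\|g\|^2\succeq\frac{(n\tau e^{-R/4})^2}{WB}\succeq\frac{S_2^2}{WB}.\qquad\square$$

### F.3. Arbitrary Lipschitz Activations

*Proof of Proposition 3.5.* Take the shell for $p=3$. Since $m\le e^{d/54}$ and $\alpha_3>1/54$, the third bound in (3) gives $n\preceq1$.

Every ridge sum satisfies $|g-g_\varepsilon|\le3WB^2\varepsilon$ pointwise. With $\varepsilon=\tau/(12dWB^2)$, this error is at most $\tau/4$, so Proposition E.2 applies. By (8), (9) and (3),
$$\|g\|^2\succeq\frac{n^2\tau^3e^{-R/2}}{(WB)^2}\succeq\frac{S_3^3}{n(WB)^2}\succeq\frac{S_3^3}{(WB)^2}.\qquad\square$$
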